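# CROSS-DOMAIN LOSSY COMPRESSION WITHOUT COMMON RANDOMNESS: DIMENSION THRESHOLDS FOR THE RATE PENALTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how far the single-letter limit of cross-domain lossy compression is from what can be achieved without common randomness or without long blocks. The source and target are arbitrary distributions on $\mathbb R^d$, the distortion is squared error, and $R$ is the rate promised by the single-letter formula. When the two distributions agree, $3d$ extra bits always suffice. Across domains, the order of the worst-case penalty changes with the dimension. On the line, a one-shot code with no common randomness loses at most 6.5 bits. In the plane the loss is of order $\log R$, and one-shot codes suffer it even with unlimited common randomness. In dimension four, the worst-case rate of block codes without common randomness is $\frac32R+O(\log R)$. In higher dimensions the factor remains finite but grows at least like $\sqrt d$. For nonatomic targets, a classification constraint with $K$ classes adds at most $4K$ bits to the upper bounds.

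## 1 INTRODUCTION

In cross-domain lossy compression, an encoder sees $X\sim p_X$ and a decoder must output a nearby $Y$ with a different law $p_Y$. Liu et al. (2022) cast this problem as entropy-constrained optimal transport (OT). Nguyen, Nguyen & Bose (2026) added a constraint on the uncertainty of a label given $Y$. In both works the fundamental limit is an OT problem under the constraint $I(X;Y)\le R$.

Attaining this limit uses two resources: long blocks of independent samples, and unlimited randomness shared by the encoder and decoder. Nguyen, Nguyen & Bose (2026, Remark 1) treat the one-shot and asymptotic formulations as coinciding. Binary and Gaussian examples show that neither resource can be dropped for free (Saldi et al., 2015; Liu et al., 2022), but in those examples the loss is a bounded number of bits per dimension. For general marginals, one-shot codes with common randomness lose at most $\log R+O(1)$ bits (Li & El Gamal, 2018; Liu et al., 2022). We know of no earlier bound on the loss without common randomness that holds for all marginals, even on the line.

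We determine the order of the worst-case loss in every dimension except three. Table 1 gives the results. The upper bound $\log R+O(1)$ in its first column is the known one, and the other bounds are proved here.

Table 1: Worst-case number of extra bits needed to attain the single-letter distortion at rate $R$, as $R\to\infty$ with $d$ fixed. CR stands for common randomness.

| $d$ | One-shot, unlimited CR | Long blocks, no CR | One-shot, no CR |
|---|---|---|---|
| $1$ | $\le1.43$ | $\le6.5$ | $\le6.5$ |
| $2$ | $\log R+O(1)$ | $\log R+O(\log\log R)$ | $\Theta(\log R)$ |
| $3$ | $\log R+O(1)$ | not determined | not determined |
| $4$ | $\log R+O(1)$ | $R/2+O(\log R)$ | $\Theta(R)$ |
| $\ge5$ | $\log R+O(1)$ | $\Theta(R)$ | $\Theta(R)$ |

The main contributions are these.

• We simulate entropic transport plans exactly with no common randomness. The cost is at most $I(X;Y)+6.5$ bits on the line and $\lceil d/2\rceil I(X;Y)$ plus a logarithmic term in $\mathbb R^d$. The resulting distortion bounds need only finite second moments.

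• We prove converses that apply to every code with the required distortion, whichever coupling it induces. For one fixed pair of marginals on $\mathbb R^4$, the excess distortion over the OT cost falls by at least 6 dB per bit with common randomness, and by at most about 4 dB per bit without it. This matches our upper bound, so the largest saving from common randomness in $\mathbb R^4$ is asymptotically one third of the rate.

• We extend the bounds to the distortion-rate-classification (DRC) function for nonatomic targets.

## 2 MODEL AND RESULTS IN THE ONE-SHOT SETTING

Logarithms are to base 2, and $\ln$ is the natural logarithm. The laws $p_X,p_Y$ on $\mathbb R^d$ have finite second moments, and $\Gamma(p_X,p_Y)$ is the set of their couplings. We omit the marginals from the notation. The symbol $\kappa_d$ denotes a constant that depends only on $d$ and may change between occurrences.

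**Definition 1** (Single-Letter Limit).
$$D^{(\infty)}(R)=\inf\big\{\mathbb E\|X-Y\|^2:\ p_{X,Y}\in\Gamma(p_X,p_Y),\ I(X;Y)\le R\big\}.$$

**Definition 2** (One-Shot Codes). *A code is a joint law $p_U\,p_X\,p_{Z|X,U}\,p_{Y|Z,U}$ with $Z$ discrete and $Y\sim p_Y$. Let $D^{\rm cr}(R)$ be the infimum of $\mathbb E\|X-Y\|^2$ over codes with $H(Z|U)\le R$. Let $D^{\rm pr}(R)$ be the same infimum with $U$ constant, so that all randomness is private.*

**Definition 3** (Rate Penalty). *For a class of codes $\bullet$, let*
$$\Delta_d^\bullet(R)=\inf\big\{r\ge0:\ D^\bullet(R+r)\le D^{(\infty)}(R)\ \text{ for all }p_X,p_Y\text{ on }\mathbb R^d\big\}.$$

The penalty is nondecreasing in $d$, and $\Delta^{\rm cr}_d\le\Delta^{\rm pr}_d$. As a baseline, a grid argument in the spirit of Ziv (1985) shows that the loss within a single domain does not grow with $R$.

**Proposition 1.** *If $p_X=p_Y$, then $D^{\rm pr}(R+3d)\le D^{(\infty)}(R)$ for all $R\ge0$.*

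*Proof.* See Appendix A.2. □

### 2.1 SCALAR MARGINALS

**Theorem 1.** *For all $p_X,p_Y$ on $\mathbb R$ and all $R\ge0$,*
$$D^{\rm pr}(R+6.5)\le D^{(\infty)}(R),\qquad D^{\rm cr}(R+1.43)\le D^{(\infty)}(R).$$

*Proof.* See Appendix A.3. □

The grid argument is unavailable here, since $Y$ need not be close to $X$ and the transport map can be arbitrarily irregular. We instead quantize the curve $x\mapsto p_{Y|X=x}$ by its length in total variation. The proof of the first bound applies to every positive channel on finite alphabets with a monotone likelihood ratio.

### 2.2 VECTOR MARGINALS

A pair $(X,Y)$ on finite alphabets is a *Gibbs pair of rank $d$* if
$$p_{X,Y}(x,y)=p_X(x)\,p_Y(y)\,2^{\langle a(x),b(y)\rangle+f(x)+g(y)}\tag{1}$$
for some $\mathbb R^d$-valued functions $a,b$ and real functions $f,g$. Entropic transport plans between finitely supported laws on $\mathbb R^d$ have this form.

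**Theorem 2.** *Let $m=\lceil d/2\rceil$, and let $(X,Y)$ be a Gibbs pair of rank $d$ with $I=I(X;Y)$. There is a finite-valued $W$ with $X\leftrightarrow W\leftrightarrow Y$ and*
$$H(W)\le mI+(m+1)\log(I+2)+\kappa_d,\qquad I(Y;W)\le I+\log(I+2)+\kappa_d.$$
*Consequently, $\Delta_d^{\rm pr}(R)\le(m-1)R+(m+1)\log(R+2)+\kappa_d$.*

*Proof.* See Appendix A.4. □

In the plane $m=1$, so the penalty is at most logarithmic. The next result shows that it is unbounded, even when common randomness is free.

**Theorem 3.** *As $R\to\infty$, $\Delta_2^{\rm cr}(R)\ge\log R-O(1)$.*

*Proof.* See Appendix A.5. □

The strong functional representation lemma (Li & El Gamal, 2018) states that every pair can be written with $Y$ a function of $(X,U)$, where $U$ is independent of $X$ and $H(Y|U)\le I(X;Y)+\log(I(X;Y)+1)+4$. Hence $\Delta_d^{\rm cr}(R)=\log R+O(1)$ for every $d\ge2$.

## 3 MODEL AND RESULTS IN THE ASYMPTOTIC SETTING

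### 3.1 BLOCK CODES WITH LIMITED COMMON RANDOMNESS

**Definition 4** (Block Codes). *Let $D^{\rm bl}(R,R_c)$ be the infimum of $\frac1n\sum_i\mathbb E\|X_i-Y_i\|^2$ over all $n$ and all codes from $p_X^{\otimes n}$ to $p_Y^{\otimes n}$ with $H(Z|U)\le nR$ and $H(U)\le nR_c$. Define $\Delta_d^{\rm bl}(R,R_c)$ as in Definition 3, with $R_c$ held fixed. We omit $R_c$ when it is zero.*

Taking $n=1$ gives $\Delta_d^{\rm bl}(R)\le\Delta_d^{\rm pr}(R)$. Long blocks halve the bound of Theorem 2.

**Theorem 4.** *With $m=\lceil d/2\rceil$, for all $R,R_c\ge0$,*
$$\Delta_d^{\rm bl}(R,R_c)\le\tfrac12\big((m-1)R-R_c\big)_++\tfrac{m+1}2\log(R+2)+\kappa_d.$$

*Proof.* See Appendix A.6. □

### 3.2 CONVERSES AND THE EXACT PENALTY IN DIMENSION FOUR

**Theorem 5.**

*(a) As $R\to\infty$, $\Delta_2^{\rm bl}(R)\ge\log R-\log\log R-O(1)$.*

*(b) Let $k\ge1$ be an integer and $d\ge(k^2+5k+2)/2$. Then*
$$\Delta_d^{\rm bl}(R,R_c)\ge\tfrac12(kR-R_c)-\kappa_d.$$
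*A single pair of compactly supported marginals gives this bound at all rates. For that pair, with $W_2$ the Wasserstein distance between the marginals,*
$$D^{(\infty)}(R)-W_2^2\le\kappa_d\,2^{-2R},\qquad D^{\rm bl}(R,R_c)-W_2^2\ge\kappa_d^{-1}\,2^{-(4R+2R_c)/(k+2)}.\tag{2}$$

*Proof.* See Appendix A.7. □

Theorems 4 and 5 meet in dimensions two and four.

**Corollary 1.** *As $R\to\infty$, uniformly in $R_c\ge0$,*
$$\Delta_2^{\rm bl}(R)=\log R+O(\log\log R),\qquad\Delta_4^{\rm bl}(R,R_c)=\tfrac12(R-R_c)_++O(\log R).$$

Thus, in the worst case on $\mathbb R^4$, each bit of common randomness replaces half a bit of communication until $R_c=R$. For large $d$, removing common randomness multiplies the worst-case rate by a factor between about $\sqrt{d/2}$ and about $d/4$.

**Remark 1.** In the example for $k=1$, the source encodes a point of the plane and the target encodes a line. The excess distortion is the squared vertical distance between them. Placing the line within $\delta$ of the point takes $\log(1/\delta)$ bits of mutual information. Without common randomness, a message must specify a set of points and a set of lines that are nearly incident for most pairs. This takes $\frac32\log(1/\delta)$ bits.

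**Remark 2.** The marginals in our converses are singular, but this is inessential. By Lemma A.2(i), a strict distortion gap at given rates survives a small enough Gaussian smoothing. The penalties are therefore unchanged if only smooth positive densities are allowed.

### 3.3 THE CLASSIFICATION CONSTRAINT

Let $S$ be a label with $K$ values and $S\leftrightarrow X\leftrightarrow Y$. Following Nguyen, Nguyen & Bose (2026), add the constraint $H(S|Y)\le C$ to Definitions 1 and 2. Add $\frac1n\sum_iH(S_i|Y_i)\le C$ to Definition 4 with $R_c=0$. Denote the resulting DRC functions by $D^{(\infty)}(R;C)$ and $D^\bullet(R;C)$.

**Theorem 6.** *Let $\bullet\in\{\mathrm{cr},\mathrm{pr},\mathrm{bl}\}$. Let $\bar\Delta\ge0$ be concave and nondecreasing, with $D^\bullet(R+\bar\Delta(R))\le D^{(\infty)}(R)$ for all $R$ and all marginals on $\mathbb R^d$. If $p_Y$ has no atoms, then for all $R$ and $C$,*
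$$D^\bullet\big(R+\bar\Delta(R)+4K;\,C\big)\le D^{(\infty)}(R;C).$$

*Proof.* See Appendix A.8. □

All the upper bounds in Table 1 have this form, and the converses use nonatomic targets. So, for fixed $K$, the orders in the table also hold for the DRC function with nonatomic targets. On the line, a one-shot code with no common randomness attains it within $6.5+4K$ bits.

**Remark 3.** The proof writes a quantized class posterior into the fine digits of $Y$. This meets the constraint on $H(S|Y)$. It gives no guarantee for a fixed classifier trained on clean data.

## 4 RELATED WORKS

Saldi et al. (2015) characterized output-constrained coding with limited common randomness through an auxiliary variable. We use their theorem, and our task is to bound that variable over all marginals. The value of common randomness has been studied within one domain (Theis & Agustsson, 2021; Wagner, 2022) and for Gaussian sources (Xie et al., 2025; Wang et al., 2026).

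The least $H(W)$ with $X\leftrightarrow W\leftrightarrow Y$ is the common entropy of Kumar et al. (2014). For unstructured pairs it can far exceed the mutual information (Harsha et al., 2010). Li & El Gamal (2017) bounded it by $I(X;Y)+24$ for two real variables with a log-concave joint density. Our scalar code borrows their idea of dyadic refinement, with likelihood-ratio order replacing log-concavity.

With common randomness, a logarithmic overhead is necessary for simulating some channels (Braverman & Garg, 2014; Li & El Gamal, 2018). Our planar example adapts the hidden random scale of Braverman and Garg. Flamich et al. (2026) determine the simulation cost of every channel within $\log e$ bits by their functional information. Their bound does not by itself say when the gap to mutual information is bounded for transport plans. The second code in Theorem 1 extends the layered quantizer of Hegazy & Li (2022) beyond additive noise, and it attains the functional information exactly. Inequality (5) below is a form of a bound of Goc & Flamich (2024).

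The geometric tools come from range searching. Theorem 2 uses the shallow cuttings of Matoušek (1992), in a way related to the combinatorial Macbeath regions of Mustafa & Ray (2017). Squaring an incidence equation to obtain a halfspace problem is a device used by Erickson (1996). Chan & Har-Peled (2023) prove related incidence bounds for points and halfspaces.

## 5 CONCLUSION

The single-letter formula is accurate to a constant number of bits for scalar marginals, and to $3d$ bits within one domain. For general cross-domain problems in dimension four and above, a constant fraction of the rate can depend on common randomness.

Several questions remain. Without common randomness, our bounds leave the penalty in dimension three between orders $\log R$ and $R$. We have not found the leading constant for block codes when $d\ge5$, or for one-shot codes without common randomness when $d\ge2$. Theorem 6 does not cover targets with atoms.

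---

## A THEORETICAL RESULTS

### A.1 AUXILIARY LEMMAS

**Lemma A.1.** *For real random variables $A,B$, we have $H(\lfloor A\rfloor\mid B)\le\log\big(2e(\mathbb E|A-B|+\frac12)\big)$.*

*Proof.* Let $V$ be uniform on $[0,1]$ and independent of $(A,B)$. Then
$$H(\lfloor A\rfloor\mid B)=h(\lfloor A\rfloor+V\mid B)\le h(\lfloor A\rfloor+V-B).$$
Also $\mathbb E|\lfloor A\rfloor+V-A|\le\frac12$. A variable with first absolute moment $s$ has differential entropy at most $\log(2es)$. □

**Lemma A.2.**

*(i) At fixed rates, the square roots of $D^{(\infty)},D^{\rm cr},D^{\rm pr},D^{\rm bl}$ are 1-Lipschitz in each marginal with respect to $W_2$.*

*(ii) Fix $R$ and $r$. Suppose that $D^\bullet(r)\le\mathbb E\|X-Y\|^2$ for every finitely supported pair of the form (1) with $a(x)=\lambda x$, $\lambda\ge0$, $b(y)=y$ and $I(X;Y)\le R$. Then $D^\bullet(r)\le D^{(\infty)}(R)$ for all marginals.*

*Proof.* (i) Compose a code or coupling on both sides with optimal transport kernels, letter by letter for block codes. No rate increases, and Minkowski's inequality bounds the distortion.

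(ii) By (i), we may assume finite supports. For $\beta\ge0$, let $\pi_\beta$ minimize $I(X;Y)+\beta\,\mathbb E\|X-Y\|^2$ over $\Gamma(p_X,p_Y)$. The objective is strictly convex on a compact polytope, so $\pi_\beta$ is unique and continuous in $\beta$. It has full support because $t\log t$ has slope $-\infty$ at zero. Lagrange multipliers then give the form (1) with $\lambda=2\beta$.

The mutual information of $\pi_0$ is zero, which settles $R=0$. Let $R>0$. If the mutual information of some $\pi_\beta$ equals $R$, then $\pi_\beta$ attains $D^{(\infty)}(R)$. Otherwise it stays below $R$ for all $\beta$, and the distortion of $\pi_\beta$ tends to $W_2^2\le D^{(\infty)}(R)$ as $\beta\to\infty$. □

**Lemma A.3.**

*(i) A block code with rates $(r,R_c)$ yields a chain $X\leftrightarrow W\leftrightarrow Y$ with marginals $p_X,p_Y$, the same distortion, and*
$$I(X;W)\le r,\qquad I(Y;W)\le r+R_c.\tag{3}$$

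*(ii) If a chain $X\leftrightarrow W\leftrightarrow Y$ on finite alphabets satisfies (3), then $D^{\rm bl}(r+1,R_c)\le\mathbb E\|X-Y\|^2$.*

*Proof.* (i) Take an independent uniform index $\tau$, and put $(X,Y)=(X_\tau,Y_\tau)$ and $W=(Z,U,\tau)$. Both sequences are i.i.d., so $nI(X;W)\le I(X^n;Z,U)\le H(Z|U)$ and $nI(Y;W)\le H(Z,U)$.

(ii) By Saldi et al. (2015, Theorem 1), the pair $(r,R_c)$ lies in the closure of the rate pairs achievable at this distortion with exactly i.i.d. output. The extra bit removes the closure, since the encoder can generate and send any small surplus of common randomness. □

We also use the shallow cutting lemma (Matoušek, 1992). Take $n$ hyperplanes in general position in $\mathbb R^N$, and parameters $1\le r\le n$ and $0\le k\le n$. The points lying above at most $k$ hyperplanes can be covered by
$$O_N\big(r^{\lfloor N/2\rfloor}(kr/n+1)^{\lceil N/2\rceil}\big)$$
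possibly unbounded simplices, each with its interior crossed by at most $n/r$ hyperplanes.

**Lemma A.4.** *Let $\nu$ be a probability measure on a finite set, and let $\ell_y$ be an affine function on $\mathbb R^d$ for each $y$ in its support. Let $\mathcal A$ be the family of sets $\{y:\ell_y(\alpha)<t\}$ with $(\alpha,t)\in\mathbb R^{d+1}$. For every $r\ge1$:*

*(i) There are at most $\kappa_dr^{\lceil d/2\rceil}$ sets, each of mass at most $3/r$, such that every $A\in\mathcal A$ with $\nu(A)\le1/r$ lies in one of them.*

*(ii) There are at most $\kappa_dr^{d+1}$ sets such that every $A\in\mathcal A$ contains one of them, $B$, with $\nu(A\setminus B)\le2/r$.*

*Proof.* Represent each of the finitely many $A\in\mathcal A$ by a point $(\alpha,t)$ that lies on no graph of an $\ell_y$. Take $n_y$ copies of the graph of $\ell_y$, with $n=\sum_y n_y\ge r$ and $n_y/n$ within a factor 2 of $\nu(y)$. Perturb the copies into general position without passing any representative.

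Apply the shallow cutting lemma with $N=d+1$, and group the sets by a simplex containing their representative. If $y$ belongs to one member of a group and not to another, all its copies cross that simplex. So the union and the intersection of a group differ by mass at most $2/r$.

For (i), take $k=\min\{n,\lfloor2n/r\rfloor\}$, keep only the sets of mass at most $1/r$, and use the unions. For (ii), take $k=n$ and use the intersections. □

### A.2 PROOF OF PROPOSITION 1

Take a coupling with $I(X;Y)\le R$ and distortion $D$. If $D=0$, then $X$ is discrete with $H(X)\le R$, and we send $X$.

Otherwise send $Z=\lfloor X/\eta\rfloor$, rounded coordinatewise, with $\eta^2=2D/d$. Lemma A.1 and Jensen's inequality give
$$H(Z)\le R+H(Z|Y)\le R+d\log\big(2e(2^{-1/2}+\tfrac12)\big)<R+3d.$$
The decoder samples from $p_{X|Z}$. Each coordinate has conditional variance at most $\eta^2/4$, so the distortion is at most $d\eta^2/2=D$. □

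### A.3 PROOF OF THEOREM 1

By Lemma A.2, it suffices to reproduce exactly a finitely supported pair with $p(y|x)=w(y)2^{\lambda xy-\psi(x)}$, where $\lambda\ge0$ and $\psi$ is the convex normalizing function. For $x<x'$, the ratio $p(y|x')/p(y|x)$ is nondecreasing in $y$. We may assume that $X$ and $Y$ are dependent.

**Arc length.** Join consecutive rows $p(\cdot|x)$ by line segments. Parametrize this path as $P_\theta$, $0\le\theta\le L$, by arc length in total variation. Let $\Theta$ be the parameter of the row $X$. Except at finitely many $\theta$,
$$\sum_y(\dot P_\theta(y))_+=\sum_y(\dot P_\theta(y))_-=1,$$
and the score $\dot P_\theta(y)/P_\theta(y)$ is nondecreasing in $y$.

**The output locates $\Theta$.** Let $\tilde Y$ be the rank of $Y$ in its alphabet plus an independent uniform variable on $[0,1]$. Put $F_\theta(t)=P_\theta(\tilde Y>t)$. We claim that
$$\partial_\theta F_\theta(t)\ge\min\{F_\theta(t),\,1-F_\theta(t)\}.\tag{4}$$
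Let $E$ be the upper set on which the score is positive. If $\{\tilde Y>t\}\subseteq E$, the mean score on $\{\tilde Y>t\}$ is at least its mean on $E$, which is $1/P_\theta(E)\ge1$. This gives $\partial_\theta F_\theta\ge F_\theta$. Otherwise $\{\tilde Y\le t\}\subseteq E^c$, and the same argument gives $\partial_\theta F_\theta\ge1-F_\theta$.

Let $\hat\theta(t)\in[0,L]$ minimize $|F_\theta(t)-\frac12|$. As the parameter moves from $\theta$ to $\hat\theta(t)$, the quantity $\min\{F,1-F\}$ grows at least exponentially by (4), and it never exceeds $\frac12$. Hence
$$|\hat\theta(t)-\theta|\le-\ln\big(2\min\{F_\theta(t),1-F_\theta(t)\}\big).$$
The variable $F_\Theta(\tilde Y)$ is uniform, so $\mathbb E|\hat\theta(\tilde Y)-\Theta|\le1$. By Lemma A.1,
$$H(\lfloor4\Theta\rfloor)\le I(X;Y)+H(\lfloor4\Theta\rfloor\mid\tilde Y)\le I(X;Y)+\log(9e).$$

**The code without common randomness.** For $i\ge0$, let $J_i$ be the half-open dyadic interval of length $2^{-i-2}$ containing $\Theta$. Put
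$$q_i(y)=\inf_{\theta\in J_i\cap[0,L]}P_\theta(y),\qquad q_{-1}=0.$$
Then $q_i\uparrow P_\Theta$. Integrating $(\dot P_\theta)_-$ from the left end of $J_i$ gives $\sum_yq_i(y)\ge1-2^{-i-2}$.

The encoder picks $N=i$ with probability $\sum_y(q_i-q_{i-1})(y)$ and sends $Z=(N,J_N)$. This message determines $q_N-q_{N-1}$, and the decoder samples from its normalization. Given $X$, the output has law $P_\Theta$, as required.

Since $\Pr(N>i)\le2^{-i-2}$, we have $\mathbb EN\le\frac12$. The geometric law maximizes entropy for a given mean, so $H(N)\le\frac32\log3-1$. Given $J_0$ and $N$, there are $2^N$ choices of $J_N$. Therefore
$$H(Z)\le I(X;Y)+\log(9e)+\big(\tfrac32\log3-1\big)+\tfrac12<I(X;Y)+6.5.$$

**The code with common randomness.** List the inputs as $x_1<\dots<x_n$, and put $M(y)=\max_ip(y|x_i)$. For $0<t<M(y)$, let $A(y,t)=\{x:p(y|x)>t\}$. Since $\log p(y|x)$ is concave in $x$, this set is a run $\{x_i,\dots,x_j\}$. View $(y,t)$ as an arc from node $i-1$ to node $j$. Weight the arcs by counting measure in $y$ and Lebesgue measure in $t$.

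The arcs covering each $x_i$ have total weight $\sum_yp(y|x_i)=1$. So the weights form a unit flow from node $0$ to node $n$. Let $U$ be the random path that leaves each node along an arc chosen in proportion to weight. By induction on the nodes, each arc is used with intensity equal to its weight.

The encoder sends the position $Z$ in $U$ of the arc $(Y,T)$ that covers $X$, and the decoder outputs $Y$. Given $X=x$, the pair $(Y,T)$ has density $\mathbf 1\{0<t<p(y|x)\}$, so $Y\sim p(\cdot|x)$. Its unconditional density is $p_X(A(y,t))$. Thus
$$H(Z|U)=\mathbb E[-\log p_X(A(Y,T))]=H(Y)+h(T|Y).$$
Put $G=\ln(M(Y)/T)\ge0$. Then $h(T|Y)=h(G|Y)+\mathbb E\log T$, where $\mathbb E\log T=-H(Y|X)-\log e$ and $h(G|Y)\le\log(e\,\mathbb EG)$. Hence
$$H(Z|U)\le I(X;Y)+\log\mathbb EG.$$

We have $\mathbb EG=1+\mathbb E\Lambda$ with $\Lambda=\ln(M(Y)/p(Y|X))$. Fix $x$ and $s>0$. For $x'>x$, the set $\{y:p(y|x')>e^sp(y|x)\}$ is an upper set of $p(\cdot|x)$-mass at most $e^{-s}$. Upper sets are nested, so their union obeys the same bound. The inputs $x'<x$ give lower sets in the same way.

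So $\Pr(\Lambda>s)\le\min\{1,2e^{-s}\}$ and $\mathbb E\Lambda\le1+\ln2$. Finally, $\log(2+\ln2)<1.43$. □

### A.4 PROOF OF THEOREM 2

**Reduction to a random halfspace.** Let $\imath(x,y)$ be the exponent in (1). Put $T=\imath(X,Y)+\log V$, where $V$ is independent and uniform on $(0,1)$. Given $X=x$, the pair $(Y,T)$ has density
$$(\ln2)\,2^t\,p_Y(y)\,\mathbf 1\{t<\imath(x,y)\}.$$
So, given $(X,T)$, the law of $Y$ is $p_Y$ conditioned on $A=\{y:\imath(X,y)>T\}$. This set belongs to the family of Lemma A.4 with $\ell_y(\alpha)=-\langle\alpha,b(y)\rangle-g(y)$.

Put $\rho=-\log p_Y(A)$, so that $I(Y;X,T)=\mathbb E\rho$. The conditional density of $T$ given $X$ is $(\ln2)2^tp_Y(A)$. Therefore
$$\mathbb E\rho=h(T|X)+\mathbb ET+\log\ln2\le I+h(T).$$
Since $s\log(1/s)\le(\log e)/e$, the negative part of $\imath(X,Y)$ has mean at most $(\log e)/e$. It follows that $\mathbb E|T|\le I+3$, and so
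$$\mathbb E\rho\le I+\log\big(2e(I+3)\big).\tag{5}$$

**Outer and inner approximations.** Let $j=\lfloor\rho\rfloor$. Lemma A.4(i) with $r=2^j$ gives a set $B_0\supseteq A$ with $p_Y(B_0)\le6p_Y(A)$. It comes from a list of at most $\kappa_d2^{jm}$ sets that depends only on $j$.

For each $i\ge1$, apply Lemma A.4(ii) with $r=2^i$ to $p_Y$ conditioned on $B_0$. This gives $B_i\subseteq A$ with
$$p_Y(A\setminus B_i)\le12\cdot2^{-i}\,p_Y(A).$$
It comes from a list of at most $\kappa_d2^{i(d+1)}$ sets that depends only on $(B_0,i)$. Make all these choices as functions of $A$.

**The message.** Let $N=\min\{i\ge1:Y\in B_i\}$ and
$$W=(j,B_0,N,B_1,\dots,B_N).$$
The alphabet is finite, so $B_i=A$ for all large $i$ and $W$ takes finitely many values. Given $(X,T,N)$, the law of $Y$ is $p_Y$ conditioned on $B_N\setminus(B_1\cup\dots\cup B_{N-1})$. This law depends only on $W$, which is a function of $(X,T,N)$. Hence $X\leftrightarrow W\leftrightarrow Y$.

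Since $\Pr(N>i)\le12\cdot2^{-i}$, both $H(N)$ and $\mathbb EN^2$ are bounded by absolute constants. Counting the lists gives
$$H(W)\le H(j)+m\,\mathbb E\rho+H(N)+\kappa_d\,\mathbb EN^2,$$
and Lemma A.1 gives $H(j)\le\log(2e(\mathbb E\rho+\frac12))$. Also $I(Y;W)\le I(Y;X,T)+H(N)$. Substituting (5) proves both inequalities. Sending $Z=W$ and applying Lemma A.2 proves the bound on $\Delta_d^{\rm pr}$. □

### A.5 PROOF OF THEOREM 3

**The marginals.** Let $n=\lfloor2R\rfloor-1$ and $R_n=(n+1)/2$, so that $R-\frac12<R_n\le R$. Let $J$ be uniform on $\{1,\dots,n\}$. Given $J$, let $M$ be the midpoint of a uniformly chosen dyadic subinterval of $[0,1]$ of length $2^{-J}$. Let $V$ be uniform on $[0,1]$, and set
$$X=4^J\big(M,-\tfrac12\big),\qquad Y=(V,V^2).$$
Then $X$ determines $(J,M)$, and $H(X)=\log n+R_n$. Up to terms that depend on only one of $X$ and $Y$, the squared distance $\|X-Y\|^2$ equals
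$$c=4^J(V-M)^2.$$

Taking $V$ uniform on the chosen interval gives a coupling with $I(X;Y)=R_n$ and $\mathbb Ec=\frac1{12}$. So if a class of codes attains $D^{(\infty)}(R)$ at some rate, it contains a code of that rate with $\mathbb Ec\le1$.

For any chain $X\leftrightarrow W\leftrightarrow Y$ with $\mathbb Ec\le1$, Lemma A.1 gives
$$H(X|J,W)=H(X|J,W,V)\le H(\lfloor2^JM\rfloor\mid2^JV)\le\log(3e).$$
A second use of that lemma shows that, for every real function $B$ of $W$,
$$H(X|W)\le\log\big(2e(\mathbb E|J-B|+\tfrac12)\big)+\log(3e).\tag{6}$$

**The rate.** Take a one-shot code with $\mathbb Ec\le1$. We show that $H(Z|U)\ge H(X)-10$, and we may assume $H(Z|U)\le H(X)$. Put
$$W=(Z,U),\qquad s=H(X|W),\qquad B=-\log p(Z|U)-\log n.$$
Independence of $U$ and $X$ gives $p(X|W)\,p(Z|U)\le p_X(X)=2^{-J}/n$. Thus $J-B\le-\log p(X|W)$, and $\mathbb E(J-B)_+\le s$. Also $\mathbb E(B-J)=H(Z|U)-H(X)\le0$. Therefore $\mathbb E|J-B|\le2s$.

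Now (6) reads $s\le\log(2e(2s+\frac12))+\log(3e)$, which forces $s<10$. Hence
$$H(Z|U)\ge I(X;W)\ge R_n+\log n-10=R+\log R-O(1).\qquad\square$$

### A.6 PROOF OF THEOREM 4

By Lemma A.2, take a Gibbs pair of rank $d$ with $I(X;Y)\le R$. Every chain $X\leftrightarrow W\leftrightarrow Y$ satisfies
$$I(X;W)+I(Y;W)=I(X,Y;W)+I(X;Y)\le H(W)+R.$$
Put $R'=R+\log(R+2)+\kappa_d$. Apply Theorem 2 to $(X,Y)$ and to $(Y,X)$. This gives $W_1$ with $I(Y;W_1)\le R'$ and $W_2$ with $I(X;W_2)\le R'$. Both satisfy
$$I(X;W_i)+I(Y;W_i)\le(m+1)R'.$$

Let $r=\max\{R',\frac12((m+1)R'-R_c)\}$. If $I(X;W_1)\le r$, then $W_1$ satisfies (3).

Otherwise choose between $W_1$ and $W_2$ by an independent coin, and include the coin in $W$. Both mutual informations are linear in the bias of the coin, so some bias gives $I(X;W)=r$. For that bias, $I(Y;W)\le(m+1)R'-r\le r+R_c$.

In either case Lemma A.3(ii) applies, and $r+1-R$ is at most the stated bound. □

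### A.7 PROOF OF THEOREM 5

**Part (a).** Use the marginals of Appendix A.5. Take a block code of rate $R_n+r$, $r\ge0$, with $R_c=0$ and $\mathbb Ec\le1$. Lemma A.3(i) gives a chain in which $I(X;W)$ and $I(V;W)$ are both at most $R_n+r$.

Put $B=-\frac12\log\operatorname{Var}(V|W)$. Conditional independence gives $\mathbb E4^{J-B}\le\mathbb Ec\le1$, so $\mathbb E(J-B)_+\le1$. The Gaussian entropy bound gives
$$R_n+r\ge I(V;W)=-h(V|W)\ge\mathbb EB-\tfrac12\log(2\pi e).$$
Hence $\mathbb E(B-J)\le r+3$ and $\mathbb E|J-B|\le r+5$. By (6),
$$R_n+r\ge H(X)-H(X|W)\ge R_n+\log n-\log(r+6)-\log(6e^2).$$
This gives $r\ge\log n-\log\log n-O(1)$.

**Part (b): the marginals.** Let $u$ and $a$ be uniform on $[0,1]^k$ and $b$ uniform on $[0,1]$, all independent. Put $v=\langle a,u\rangle+b$. The source will encode $(u,v)$ and the target will encode $(a,b)$. Only these two marginal laws are prescribed.

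Write $\xi=(v,u,1)$ and $\zeta=(1,-a,-b)$, with coordinates indexed by $0,\dots,k+1$. For all pairs $i\le j$ other than $(0,0)$ and $(k+1,k+1)$, set
$$X_{ij}=\xi_i\xi_j,\qquad Y_{ij}=-\big(1-\tfrac12\mathbf 1\{i=j\}\big)\zeta_i\zeta_j.$$
There are $(k^2+5k+2)/2$ coordinates, and we pad with zeros to reach dimension $d$. The vector $X$ determines $(u,v)$, and $Y$ determines $(a,b)$.

Under any coupling, $-2\langle X,Y\rangle=c-v^2-b^2$, where
$$c=\langle\xi,\zeta\rangle^2=(v-\langle a,u\rangle-b)^2.$$
The defining coupling has $c=0$. So every coupling satisfies $\mathbb E\|X-Y\|^2=W_2^2+\mathbb Ec$.

**Part (b): the single-letter limit.** Start from the defining coupling, and divide $[0,1]$ into $N$ equal intervals. Replace $b$ in the target by an independent uniform point $b'$ of the same interval. Then $\mathbb Ec=1/(6N^2)$, and
$$I(X;Y)=h(u,v)-h(u,v\mid a,b')\le\log(k+1)+\log N.$$
Taking $N=\lfloor2^R/(k+1)\rfloor$ proves the first bound in (2) for $R\ge\log(k+1)$. Smaller $R$ is covered by boundedness of $c$.

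**Part (b): the converse.** Take the chain of Lemma A.3(i) for a block code with rates $(R,R_c)$, and condition on $W=w$. Then $(u,v)$ and $(a,b)$ are independent. Let $\bar u,\bar a$ and $\Sigma_u,\Sigma_a$ be the conditional means and covariances. Write
$$v-\langle a,u\rangle-b=\big[v-\langle\bar a,u\rangle\big]-\big[b+\langle a-\bar a,\bar u\rangle\big]-\langle a-\bar a,u-\bar u\rangle.$$
The first two terms are independent, and the third has mean zero given either $(u,v)$ or $(a,b)$. So the three terms are uncorrelated. If $s_1,s_2$ are the variances of the first two, then
$$\mathbb E[c\mid w]\ge s_1+s_2+\operatorname{tr}(\Sigma_u\Sigma_a).$$
The $k$ eigenvalues of $\Sigma_u\Sigma_a$ are nonnegative. Therefore
$$s_1s_2\det\Sigma_u\det\Sigma_a\le\mathbb E[c\mid w]^{\,k+2}.$$

Shears preserve differential entropy, so the Gaussian bound gives
$$h(u,v\mid w)\le\tfrac12\log\big((2\pi e)^{k+1}s_1\det\Sigma_u\big),\qquad h(a,b\mid w)\le\tfrac12\log\big((2\pi e)^{k+1}s_2\det\Sigma_a\big).$$
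The marginal entropies satisfy $h(a,b)=0$ and $h(u,v)\ge0$. The latter follows by conditioning on $a$ in the defining coupling. Averaging over $w$ with Jensen's inequality yields
$$2R+R_c\ge I(X;W)+I(Y;W)\ge\frac{k+2}2\log\frac1{\mathbb Ec}-(k+1)\log(2\pi e).$$
This is the second bound in (2).

By (2), the inequality $D^{\rm bl}(R+r,R_c)\le D^{(\infty)}(R)$ requires $2(R+r)+R_c\ge(k+2)R-\kappa_d$. This is the claimed bound on the penalty. □

### A.8 PROOF OF THEOREM 6

Fix a coupling with $I(X;Y)\le R$ and $H(S|Y)\le C$.

**Quantizing the posterior.** We construct a discrete function $T$ of $X$ with
$$H(S|T)\le H(S|Y),\qquad H(T|Y)\le4K.\tag{7}$$
Let $P=p_{S|X}(\cdot|X)$ and $Q=p_{S|Y}(\cdot|Y)$. Let $\delta=\mathbb E\,\mathrm{KL}(P\|Q)$, in nats. By the Markov property, $\delta=(\ln2)(H(S|Y)-H(S|X))$.

If $\delta=0$, take $T=P=Q$. This is a function of $X$ and also a function of $Y$. So it is discrete with $H(T)\le R$, and (7) holds.

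If $\delta>0$, put $\eta^2=\delta/(4K)$ and $T_s=\lfloor\sqrt{P_s}/\eta\rfloor$ for each class $s$. Let $w_s=\eta^2(T_s+1)^2$, so that $\sqrt{P_s}<\sqrt{w_s}\le\sqrt{P_s}+\eta$. Using $\ln t\le t-1$,
$$\mathrm{KL}\Big(P\,\Big\|\,\frac{w}{\sum_sw_s}\Big)\le\sum_s\frac{(P_s-w_s)^2}{w_s}\le4K\eta^2=\delta.$$
Since $w$ is a function of $T$, this gives $(\ln2)(H(S|T)-H(S|X))\le\delta$, which is the first part of (7).

For the second part, use $\mathbb E\sum_s(\sqrt{P_s}-\sqrt{Q_s})^2\le\delta$. The average over $s$ of $\mathbb E|\sqrt{P_s}-\sqrt{Q_s}|/\eta$ is then at most 2. Lemma A.1 and Jensen's inequality give $H(T|Y)\le K\log(5e)<4K$.

**Coding given $T$.** Fix $\varepsilon>0$ and put $I_t=I(X;Y|T=t)$. For each $t$, choose a code from $p_{X|T=t}$ to $p_{Y|T=t}$ with rate at most $I_t+\bar\Delta(I_t)$ and distortion at most $\mathbb E[\|X-Y\|^2\mid T=t]+\varepsilon$. Send $T$, followed by the message of the corresponding code. By concavity and monotonicity, the total rate is at most
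$$H(T)+I(X;Y|T)+\bar\Delta(R)=I(X;Y)+H(T|Y)+\bar\Delta(R)\le R+4K+\bar\Delta(R).$$
If $Y'$ denotes the output, then $(T,Y')$ has the law of $(T,Y)$.

For block codes, send $T^n$ and code the positions with $T_i=t$ in groups of the chosen block length $n_t$. Fill the fewer than $n_t$ leftover positions with independent draws from $p_{Y|T=t}$. The rate bound is unchanged, and the pairs $(T_i,Y_i')$ are i.i.d. The expected fraction of leftover positions of type $t$ is at most $\min\{n_t/n,\Pr(T=t)\}$. So their distortion vanishes as $n\to\infty$, by dominated convergence.

**Making $T$ visible in the output.** Partition $\mathbb R^d$ into cubes of diameter $\varepsilon$. Since $p_Y$ has no atoms, each cube $E$ splits into Borel sets $E_t$ with
$$p_Y(E_t)=\Pr(Y'\in E,\,T=t).$$
When $Y'\in E$, the decoder outputs $Y''$ drawn from $p_Y$ conditioned on $E_T$. For block codes it does this letter by letter.

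Then $Y''\sim p_Y$ and $\|Y''-Y'\|\le\varepsilon$. Moreover $T$ is a function of $Y''$, so $H(S|Y'')\le H(S|T)\le C$. Letting $\varepsilon\to0$ and taking the infimum over couplings completes the proof. □
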